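# Counterfactual Couplings Without Bijectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint law of a unit's counterfactual outcomes determines who is helped and who is harmed by a treatment. Bijective structural causal models, optimal transport and counterfactual cocycles identify this law by assuming that one outcome of a unit determines all the others. We show when this assumption can be dropped for a continuous treatment. We allow noise of any dimension, an unknown mechanism, no causal ordering, and hidden confounding that is smooth in the dose. For responses analytic in the dose, we characterize exactly the baseline laws that guarantee identification of the coupling of treated and untreated outcomes: they are the laws that satisfy no nontrivial linear differential equation of any order. For every mechanism whose response curves are distinguished by their Taylor series, we prove that the joint law of *all* counterfactuals is identified under a generic noise law. Any noise law acquires this property after an arbitrarily small fraction of units is discarded. Finally, we give a consistent estimator of the full coupling, and a polynomial-rate estimator of the distribution of individual marginal effects.

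## 1 Introduction

A drug can lower blood pressure on average and still raise it in a fifth of patients. Detecting this requires the joint law, or *coupling*, of the potential outcomes $Y(x)$ at different treatment levels $x$. A standard target is the harm rate $\mathbb P(Y(x)<Y(0))$. Each unit is seen at only one level, so even an ideal experiment reveals only the marginals of the coupling. In general these yield only bounds (Heckman et al., 1997; Fan and Park, 2010).

The established route to point identification without a functional form is to make counterfactuals deterministic. Dance and Bloem-Reddy (2024) isolate the structure behind this route. A *counterfactual cocycle* is a path-independent family of maps with
$$Y(x)=T_{x,x'}(Y(x')). \tag{1}$$
They show that (1) is equivalent to a structural causal model (SCM) $Y(x)=f(x,\xi)$ that is injective in its noise. They also show that a cocycle is identified within a transformation group exactly when the baseline law has no nontrivial symmetry in that group. They ask whether a known causal ordering can be avoided, and whether hidden confounding can be allowed.

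Beneath both questions lies the restriction (1) itself. It says that two patients with the same untreated outcome respond identically to every dose. This typically fails once there are more latent factors than outcomes, so it excludes much of the heterogeneity that a coupling is meant to describe.

### 1.1 Our Contributions

We develop an identification theory for couplings that does not assume (1). The treatment is a dose $x\in[0,1]$, and each unit's response is smooth in the dose.

In Section 2, we review existing results and give an example in which a perfectly fitting cocycle misses all of the harm done by a treatment.

In Section 3, we treat randomized experiments. For analytic responses, a baseline law $P$ guarantees identification of the law of $(Y(0),Y(x))$ if and only if
$$\sum_\gamma \partial^\gamma(a_\gamma P)=0\quad\Longrightarrow\quad a_\gamma P=0\ \text{ for all }\gamma$$
(Theorem 4). The coefficients $a_\gamma$ are as regular as the response is assumed to be in the baseline outcome, and may be merely bounded. We determine all such laws on the line, and show that they are abundant in every dimension (Theorem 5).

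In Section 4, we show that the same criterion covers hidden confounding (Theorem 7). We then prove our main result, Theorem 9. For every SCM whose response curves are distinguished by their Taylor series, and for a generic noise law, the law of $(X,Y)$ determines the law of $(X,(Y(x))_{x\in[0,1]})$. Uniqueness holds among all smooth models, whatever their mechanism, noise dimension and selection rule.

In Section 5, we turn to estimation. All proofs are in Appendix A.

## 2 Background and Limitations of Existing Methods

**Bijective models.** Counterfactuals are identified in triangular monotone models (Nasr-Esfahany et al., 2023; Dance and Bloem-Reddy, 2024) and in optimal transport models (De Lara et al., 2024; Ribeiro et al., 2025). Tan et al. (2026) relax monotonicity, and Braun et al. (2026) replace it by heterogeneity across covariates. All of these results retain (1).

**Multidimensional noise.** Without (1), known results mostly concern means or are negative. For scalar outcomes, the conditional mean of the marginal effect $Y'(x)$ given $Y(x)$ is identified (Hoderlein and Mammen, 2007). For vector outcomes, even this mean is determined only up to a divergence-free flow (Kasy, 2022). Under the usual regularity conditions, the dimension of the noise is not identified (Hausman and Newey, 2016), and counterfactual bounds can be uninformative (Melnychuk et al., 2023).

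Positive results on distributions use a known mechanism, as in random coefficient models (Beran and Hall, 1992; Hoderlein et al., 2010), or finitely many unit types with analytic responses (Fox and Gandhi, 2016). The last is the closest antecedent of Theorem 9, which allows a continuum of types of any dimension.

**Example 1.** Let $(A,B)$ be uniform on the unit disc, and put
$$Y(x)=A+(B+\tfrac12)x,\qquad \tilde Y(x)=\sqrt{1+x^2}\,A+\tfrac12x .$$
By rotation invariance, the two models have the same marginal at every dose. The second is the monotone cocycle model, and its harm rate at $x=1$ is zero. The harm rate of the first is $\frac13-\frac{\sqrt3}{4\pi}\approx 19.6\%$.

We will see that this ambiguity depends on the regularity of the noise density. For a generic density on the disc, the data determine the coupling, without any knowledge that the mechanism is linear or that the noise is two-dimensional.

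**Related ideas.** Barin-Pacela et al. (2024) use discontinuities of a density as landmarks for an invertible map. Our first-order equations are those that define the tangent space of a measure in Bouchitté et al. (1997). Measures satisfying higher-order equations are studied by De Philippis and Rindler (2016). The idea that deleting a small set frees the derivatives of a function from one another comes from Alberti (1991).

## 3 Non-Bijective Couplings in a Simplified Setting

### 3.1 Smooth Response Models

A *model* consists of a noise variable $\xi$ on an arbitrary probability space and two jointly measurable functions of $(x,\xi)$:

- a response $Y(x)=f(x,\xi)\in\mathbb R^d$;
- a selection density $w(x)=w(x,\xi)$, the conditional density of $X\in[0,1]$ given $\xi$.

We observe $X$ and $Y=Y(X)$. Write $\mathbb E[Z;V\in\cdot\,]$ for the measure $A\mapsto\mathbb E[Z\,\mathbf 1\{V\in A\}]$. The observed law is $M_x(dy)\,dx$, where
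$$M_x:=\mathbb E[w(x);\,Y(x)\in\cdot\,].$$

**Definition 1.** A model is **smooth** if $w$ and $Y$ are $C^\infty$ in $x$, and there are constants $c>0$ and $L_0,L_1,\dots$ such that, for all units and doses,
$$w\ge c,\qquad |w^{(j)}|\le L_j\ \ (j\ge0),\qquad |Y^{(j)}|\le L_j\ \ (j\ge1).$$
It is **analytic** if, in addition, $w$ and $Y-Y(0)$ extend to bounded holomorphic functions on a complex neighborhood of $[0,1]$, with the same neighborhood and bound for all units.

In a smooth model $x\mapsto M_x$ is weakly continuous, so the observed law determines every $M_x$. For the rest of this section the dose is randomized and we take $w\equiv1$. Then $M_x$ is the law of $Y(x)$, and we call $P=M_0$ the *baseline law*.

The transport $T_{x,0}$ is now replaced by the conditional law of $Y(x)$ given $Y(0)$. We allow, but do not require, an assumption that this law varies regularly with $Y(0)$. Let $\mathcal C_0$ be the bounded Borel functions on $\mathbb R^d$. For $\beta>0$, let $\mathcal C_\beta$ be the functions of finite Hölder norm of order $\beta$. For integer $\beta$, both $\mathcal C_\beta$ and the local notation $C^\beta$ mean that the derivatives of order $\beta-1$ are Lipschitz.

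**Definition 2.** A smooth model is **$\beta$-regular** if $y\mapsto\mathbb E[\Pi\mid Y(0)=y]$ has a version in $\mathcal C_\beta$ for every polynomial $\Pi$ in the variables $w^{(j)}(0)$, $j\ge0$, and $Y^{(j)}(0)$, $j\ge1$.

Every smooth model is $0$-regular. For a model that is regular of all orders, take $Y(x)=Y(0)+x\,g(x,Y(0),U)$. Here $U$ is independent of $Y(0)$ and has any dimension, and $g$ and its derivatives in $(x,y)$ are bounded.

### 3.2 An Exact Criterion for Identifiability

**Definition 3.** A **relation** for a finite measure $P$ on $\mathbb R^d$ is a finite family $(a_\gamma)$ of bounded functions, indexed by multi-indices, such that
$$\sum_\gamma\int a_\gamma\,\partial^\gamma\phi\;dP=0\qquad\text{for all }\phi\in C_c^\infty(\mathbb R^d). \tag{2}$$
It is *trivial* if every $a_\gamma$ vanishes $P$-almost everywhere. We call $P$ **$\beta$-free** if every relation with coefficients in $\mathcal C_\beta$ is trivial.

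**Theorem 4 (Identifiability Without Bijectivity).** *Let $P$ be a probability law on $\mathbb R^d$ and let $\beta\ge0$. For randomized $\beta$-regular models with baseline law $P$, the following are equivalent.*

1. *$P$ is $\beta$-free.*
2. *Any two smooth models with the same marginals have the same law of $(Y(0),Y'(0))$.*
3. *Any two analytic models with the same marginals have the same law of $(Y(0),Y(x))$ for every $x\in[0,1]$.*

To see the idea, take $d=1$ and differentiate an observable quantity twice:
$$\partial_x^2\,\mathbb E\,\phi(Y(x))\big|_{x=0}=\mathbb E\big[\phi''(Y(0))\,Y'(0)^2\big]+\mathbb E\big[\phi'(Y(0))\,Y''(0)\big].$$
The first term measures the dispersion of individual effects, and the second measures their curvature. Example 1 trades one for the other. Any such trade is a relation for $P$, so a free baseline law rules it out. Conversely, we turn any nontrivial relation into two models whose marginals agree exactly at every dose.

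For cocycles, the obstructions are symmetries of $P$, whose infinitesimal form is the first-order equation $\operatorname{div}(vP)=0$. Theorem 4 says that giving up bijectivity adds exactly the linear equations of all orders to the list of obstructions.

### 3.3 Which Baseline Laws Are Free?

Given $\tau:(0,\infty)\to(0,\infty)$, call a finite measure $Q$ on $\mathbb R$ **$\tau$-porous** if every bounded open interval $I$ satisfies
$$\inf_{J\subset I}\ Q(J)/\tau(|J|)=0,$$
where $J$ ranges over open subintervals. We say *porous* when $\tau(\ell)=e^{-1/\ell}$. A measure with nowhere dense support is $\tau$-porous for every $\tau$. Such a measure can have a density.

**Theorem 5 (Free Laws).**

1. *Suppose that on some ball $P$ dominates a positive multiple of Lebesgue measure (if $\beta=0$), or has a positive $C^\beta$ density (if $\beta>0$). Then $P$ is not $\beta$-free.*
2. *If $d=1$, every other law is $\beta$-free.*
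3. *In any dimension, a finite measure with porous coordinate marginals is $\beta$-free for all $\beta\ge0$.*
4. *Let $0<\alpha<\beta$, with $\alpha$ not an integer. There is $G\in\mathcal C_\alpha$ such that, for every positive and locally $C^\alpha$ density $p$ on $\mathbb R^d$, the law with density proportional to $p\,e^{tG}$ is $\beta$-free for all but countably many $t\in\mathbb R$.*

Parts 1 and 4 give a sharp threshold for positive densities. Identification is typical when the response is smoother in the baseline outcome than the baseline density is, and it can fail otherwise. The density may have any finite number of derivatives.

For scalar outcomes, a single irregular point is already informative. When $\beta>0$ and $y\in\operatorname{supp}P$, let $\kappa_y$ be the law of $Y'(0)$ given $Y(0)=y$, defined through the continuous versions of its moments.

**Corollary 6 (Identification at a Singularity).** *Let $d=1$ and $\beta>0$. If $P$ has a $C^\beta$ density in no neighborhood of $y$, then the marginals determine $\kappa_y$ among randomized $\beta$-regular smooth models. If $P$ has a positive $C^\beta$ density near $y$, there are two such models with the same marginals and different $\kappa_y$.*

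Thus an atom or a density jump identifies the whole distribution of marginal effects among the units located there.

## 4 General Framework Under Confounding

### 4.1 Hidden Selection into Treatment

We now let $w$ depend on $\xi$. Units may then select their dose using their entire response curve, and $\mathbb P_{Y\mid X=x}$ need not be the law of $Y(x)$. For instance, $X$ may be a truncated Gaussian centered at an arbitrary bounded function of $\xi$. No instrument or covariate is available.

**Theorem 7 (Identifiability Under Confounding).** *Suppose two $\beta$-regular analytic models have the same observed law, and $\mathbb P_{Y\mid X=0}$ is $\beta$-free. Then they have the same law of $(X,Y,Y(0))$.*

In particular, the distribution of the realized effect $Y-Y(0)$ is identified at every dose. The hypothesis concerns only the observed law. By Theorem 4, no weaker condition on $\mathbb P_{Y\mid X=0}$ suffices.

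### 4.2 Generic Identifiability of the Full Coupling

So far each dose has been coupled with the baseline. Comparing several doses requires the law of the whole curve $Y(\cdot)$. For $\omega\in C^\infty([0,1],\mathbb R^d)$, write $j_x\omega=(\omega^{(r)}(x))_{r\ge0}$.

**Definition 8.** A set $\mathcal F$ of smooth curves is **contact-free** if $j_x$ is injective on $\mathcal F$ for every $x\in[0,1]$.

The curves of a bijective model are contact-free, since their values at one dose already distinguish them. The solutions of a common differential equation $\omega^{(k)}=F(x,\omega,\dots,\omega^{(k-1)})$, with $F$ locally Lipschitz, are contact-free. So is *every* family of analytic curves. The condition says that the cocycle property (1) holds for the unobserved Taylor series $j_xY$, although it may fail for the observed outcome.

Fix a mechanism $f$. Call a noise law $\nu$ **fully identified** if the following holds for every $w$ that makes $(f,\nu,w)$ a smooth model: every smooth model with the same observed law has the same law of $(X,Y(\cdot))$. The competing model may have any noise space, mechanism and selection density. Its curves need not be analytic or contact-free.

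**Theorem 9 (Generic Identifiability of All Counterfactuals).** *Suppose the curves $f(\cdot,\xi)$ lie in a compact, contact-free set $\mathcal F\subset C^\infty([0,1],\mathbb R^d)$. Let $\mu$ be any noise law.*

1. *For every $\varepsilon>0$ there is a measurable set $K$ with $\mu(K)>1-\varepsilon$ such that every noise law concentrated on $K$ is fully identified.*
2. *In the complete metric space of laws $\nu\ll\mu$ with the total variation distance, the fully identified laws contain a dense $G_\delta$ set.*

The analytic curves are the union over $n$ of the compact sets $\{\omega:\|\omega^{(r)}\|_\infty\le n^{r+1}r!\text{ for all }r\}$. Hence part 1 applies to **every SCM that is analytic in the dose**, with no bound on the noise dimension. It also preserves the noise invariance of cocycles, since identification holds for all laws on $K$.

The identified couplings need not be close to deterministic. In Example 1, every $\nu\ll\mu$ gives $(Y(0),Y(1))$ a joint density.

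The proof climbs one derivative at a time. Freeness of the law of $Y(x)$ reveals the law of $(Y(x),Y'(x))$. That pair can then be treated as an observed outcome, which reveals $Y''(x)$, and so on. A final argument shows that a competing unit cannot drift from one true curve to another. No analytic continuation is used.

Two features of the setting cannot be removed.

- **Contact-freeness.** Let $Y(x)=Ag(x)+Bg(x-\frac12)$, where $g$ is a bump supported in $(0,\frac12)$. In a randomized experiment, the data depend only on the separate laws of $A$ and $B$. Hence no joint density of $(A,B)$ on $[0,1]^2$ is identified.
- **Infinitely many doses.** Any coupling of finitely many bounded marginals can be interpolated by polynomials, so smoothness in the dose would impose no restriction.

## 5 Coupling Estimation

### 5.1 Consistency for the Full Coupling

Like Dance and Bloem-Reddy (2024), we can fit a model by maximum mean discrepancy (MMD). Let $\mathcal M$ be the set of all laws of $(w(\cdot),Y(\cdot))$ satisfying the smoothness bounds of Definition 1 with fixed constants, and $|Y(0)|\le L_0$. Given i.i.d. data $(X_i,Y_i)_{i\le n}$, choose a member of $\mathcal M$ whose observed law minimizes the Gaussian-kernel MMD to the empirical law.

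**Proposition 10 (Strong Consistency).** *If the true model lies in $\mathcal M$ and its noise law is fully identified, then the estimated law of $(X,Y(\cdot))$ converges weakly to the true law, almost surely.*

### 5.2 A Polynomial Rate for Marginal Effects

The distribution of marginal effects can be estimated explicitly, using only two derivatives in the dose. Let $d=1$, and allow confounding. Define $\kappa_y$ and its characteristic function $k$ by
$$\mathbb E[w(0);\,Y(0)\in dy,\,Y'(0)\in dv]=M_0(dy)\,\kappa_y(dv),\qquad k(t,y)=\int e^{itv}\kappa_y(dv).$$
Thus $\kappa_y$ is the law of the marginal effect given $X=0$ and $Y=y$.

Fix $\vartheta\in C_c^\infty((1,2))$ and write $\varphi(x,\zeta)=\int e^{i\zeta y}M_x(dy)$. For a frequency $\lambda$ and $0\le t\le\lambda/2$, put
$$F_t(u)=\frac1{2\pi}\int\vartheta(\zeta/\lambda)\,e^{-i\zeta u}\,\varphi(t/\zeta,\zeta)\,d\zeta. \tag{3}$$
The function $F_0$ is the part of $M_0$ at frequencies near $\lambda$. A small dose blurs it, and we show that $F_t\approx k(t,\cdot)F_0$. This is a form of velocity averaging (Golse et al., 1988).

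**Assumption 1.** There are $L,c>0$, $\alpha\in(0,1)$ and a bounded interval $I$ such that:

1. For all units and doses, $w$, $|w'|$, $|Y'|$ and $|Y''|$ are at most $L$.
2. The map $y\mapsto\kappa_y$ is $L$-Lipschitz on $\mathbb R$ in the 1-Wasserstein distance.
3. For all large $\lambda\in2^{\mathbb N}$ and all intervals $J\subset I$ with $|J|\ge\lambda^{\alpha-1}$, we have $\int_J|F_0|\ge c\,|J|\,\lambda^{-\alpha}$.

Part 3 is a roughness condition in the spirit of Giné and Nickl (2010). For example, it holds if $\vartheta(3/2)\ne0$ and, near the closure of $I$, the density of $M_0$ is a smooth function plus a nonzero multiple of $\sum_{j\ge1}2^{-j\alpha}\cos(3\cdot2^{j-1}y)$.

Take a dyadic $\lambda\asymp n^{1/6}$ and $b=n^{-1/2}$. Define $\hat F_t$ by (3), with $\varphi$ replaced by
$$\hat\varphi(x,\zeta)=\frac1{nb}\sum_{l=1}^n\mathbf 1\{x\le X_l\le x+b\}\,e^{i\zeta Y_l}.$$
Partition $I$ into intervals $J$ with lengths between $\lambda^{\alpha-1}$ and $2\lambda^{\alpha-1}$. On each $J$, let $\hat k(t,\cdot)$ be a measurably chosen minimizer of $\int_J|\hat F_t-z\hat F_0|$ over complex $|z|\le1$. For $t>\lambda/2$, set $\hat k=0$.

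**Theorem 11 (Polynomial Rate).** *Under Assumption 1 there is a constant $C$ such that, for all large $n$ and all $t\ge0$,*
$$\mathbb E\int_I|\hat k(t,y)-k(t,y)|\,dy\le C(1+t)^2\,n^{-(1-\alpha)/6}.$$

By Fourier inversion, the same rate holds for $y\mapsto\int g\,d\kappa_y$ whenever $g$ has four continuous derivatives. We do not claim that the exponent is optimal.

## 6 Conclusion

With a continuous treatment, smoothness of individual responses can replace bijectivity, a causal ordering and exchangeability together. For couplings with the baseline, the obstructions are exactly the linear differential equations satisfied by the baseline law. For a generic noise law, the entire joint law of the counterfactuals is identified.

The information comes from irregularity of the outcome distribution, which also limits the results. Gaussian and other smooth positive laws are not free. The genericity in Theorem 9 is topological, and does not imply uniformly accurate estimation. Rates at finite doses, optimal rates for marginal effects, and practical performance remain open.

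## Appendix A. Proofs

### A.1 Proofs for Section 3

The first lemma allows confounding, for use in Section 4. Tildes refer to the second model.

**Lemma 12.** *Let two smooth models have the same observed law, and fix $x_0\in[0,1]$. Suppose either that $\beta=0$, or that $x_0=0$ and both models are $\beta$-regular. Put $D(x)=Y(x)-Y(x_0)$ and*
$$m_{n,\gamma}=\mathbb E\Big[\partial_x^n\{w(x)D(x)^\gamma\}\big|_{x=x_0};\ Y(x_0)\in\cdot\,\Big].$$
*Then $m_{n,\gamma}-\tilde m_{n,\gamma}=\gamma!\,a_{n,\gamma}M_{x_0}$ with $a_{n,\gamma}\in\mathcal C_\beta$, and $(a_{n,\gamma})_{|\gamma|\le n}$ is a relation for $M_{x_0}$ for each $n$. If $M_{x_0}$ is $\beta$-free, then:*

*(a) the measure $\mathbb E[w(x_0);(Y(x_0),Y'(x_0))\in\cdot\,]$ is the same in both models;*

*(b) if both models are analytic, so is $\mathbb E[w(x);(Y(x_0),Y(x))\in\cdot\,]$, for every $x$.*

**Proof.** The density of $m_{n,\gamma}$ with respect to $M_{x_0}$ is
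$$\frac{\mathbb E[\partial_x^n\{wD^\gamma\}|_{x_0}\mid Y(x_0)=y]}{\mathbb E[w(x_0)\mid Y(x_0)=y]}.$$
The numerator and denominator have versions in $\mathcal C_\beta$, and the denominator is at least $c$ almost everywhere. The class $\mathcal C_\beta$ is closed under products and under composition with smooth functions. So the ratio has a version in $\mathcal C_\beta$.

For $\phi\in C_c^\infty$, Taylor's formula gives
$$\phi(Y(x))=\sum_{|\gamma|\le n}\frac{\partial^\gamma\phi(Y(x_0))}{\gamma!}\,D(x)^\gamma+O(|x-x_0|^{n+1}),$$
uniformly over units. Multiply by $w(x)$, take expectations and compare Taylor coefficients. The uniform derivative bounds justify differentiating under the expectation, and
$$\partial_x^n\int\phi\,dM_x\Big|_{x=x_0}=\sum_{|\gamma|\le n}\frac1{\gamma!}\int\partial^\gamma\phi\;dm_{n,\gamma}.$$
The left side is the same in both models. Subtracting gives (2).

Now suppose $M_{x_0}$ is $\beta$-free. Then $m_{n,\gamma}=\tilde m_{n,\gamma}$ for $|\gamma|\le n$, and both vanish for $|\gamma|>n$. For $|\gamma|=n$,
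$$m_{n,\gamma}=n!\;\mathbb E[w(x_0)\,Y'(x_0)^\gamma;\,Y(x_0)\in\cdot\,]. \tag{4}$$
Since $Y'$ is bounded, polynomial approximation gives (a).

In analytic models, $x\mapsto\mathbb E[\phi(Y(x_0))\,w(x)D(x)^\gamma]$ is analytic on $[0,1]$. Its derivatives at $x_0$ are $\int\phi\,dm_{n,\gamma}$, so it is the same function in both models. Since $D$ is bounded, (b) follows. ∎

**Proof of Theorem 4.** Lemma 12, with $w\equiv1$ and $x_0=0$, shows that 1 implies 2 and 3.

Suppose 1 fails, and take a nontrivial relation with coefficients in $\mathcal C_\beta$. Replacing $\phi$ by $\partial_1\phi$ gives a nontrivial relation with no term of order zero. Discard the coefficients that vanish $P$-almost everywhere, and let $N$ be the highest remaining order. Sums below run over $1\le|\gamma|\le N$.

*Step 1: a family of densities.* On the cube $Q=[0,1]^d$, put
$$\rho(v)=\prod_{i=1}^d v_i^N(1-v_i)^N,\qquad r_b(v)=1+\sum_\gamma b_\gamma\,(-\partial)^\gamma\rho(v).$$
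Up to $N$ integrations by parts against $\rho$ produce no boundary terms. Hence $r_b$ is a positive probability density on $Q$ for small real $b=(b_\gamma)$. The Fourier transform of $(r_b-1)\mathbf 1_Q$ is that of $\rho\mathbf 1_Q$ times a polynomial, which is nonzero when $b\neq0$. So $r_b$ is uniform only when $b=0$.

*Step 2: an analytic sampler.* Let $R(b,\cdot)$ be the Rosenblatt transform of $r_b$. Its $i$th component is the conditional distribution function of $v_i$ given $v_1,\dots,v_{i-1}$. It is rational in $(b,v)$, its denominators equal $1$ at $b=0$, and $R(0,v)=v$.

For small complex $b$, the map $R(b,\cdot)-\mathrm{id}$ therefore has small $C^1$ norm on the polydisc $\max_i|v_i|\le3$. By the contraction principle, $R(b,\cdot)$ has an inverse $S(b,u)$ that is bounded and holomorphic on $\{|b|<b_0,\ \max_i|u_i|<2\}$ for some $b_0>0$. If $b$ is real and $U$ is uniform on $Q$, then $S(b,U)$ has density $r_b$.

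*Step 3: the two models.* Let $Y_0\sim P$ be independent of $U$. Put $b_\gamma(x,y)=\eta\,x^{N-|\gamma|}a_\gamma(y)$, with $\eta>0$ so small that $|b(x,y)|\le b_0/2$ for all complex $|x|\le2$ and all $y$. Define
$$Y(x)=Y_0+xU,\qquad \tilde Y(x)=Y_0+x\,S\big(b(x,Y_0),U\big).$$
Both models are analytic and have baseline law $P$. The derivatives $\tilde Y^{(j)}(0)$, $j\geq 1$, are smooth functions of $(a_\gamma(Y_0))_\gamma$ and $U$. Thus the regression functions in Definition 2 are smooth functions of $(a_\gamma(y))_\gamma$, and both models are $\beta$-regular.

Integrating by parts in $v$,
$$\mathbb E\,\phi(\tilde Y(x))-\mathbb E\,\phi(Y(x))=\eta\,x^N\int_Q\rho(v)\sum_\gamma\int a_\gamma(y)\,\partial^\gamma\phi(y+xv)\,P(dy)\,dv.$$
This vanishes by (2), applied to the translates of $\phi$. So the marginals agree at every dose.

For each $x\in[0,1]$, however, $b(x,Y_0)\ne0$ with positive probability, because the components of order $N$ do not depend on $x$. By Step 1, the laws of $(Y(0),Y(x))$ differ for every $x>0$, and so do the laws of $(Y(0),Y'(0))$. Hence 2 and 3 fail. ∎

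**Lemma 13.** *Let $d=1$ and let $(a_0,\dots,a_N)$ be a relation for $P$, with $N\ge1$. Then $a_NP$ has a locally bounded, right-continuous density. If the coefficients lie in $\mathcal C_\beta$ with $\beta>0$, and $a_N(y)\ne0$, then $P$ has a $C^\beta$ density near $y$.*

**Proof.** Put $\mu_j=a_jP$, and let $\mathcal I$ denote the right-continuous primitive vanishing at $0$. The relation says that $\sum_j(-1)^j\mathcal I^{N-j}\mu_j$ has zero $N$th derivative. Hence $\mu_N$ has the density
$$u=\text{polynomial}+\mathcal I\mu_{N-1}-\mathcal I^2\mu_{N-2}+\cdots, \tag{5}$$
which proves the first claim.

On a small interval around $y$, the law $P$ then has the bounded density $p=u/a_N$. By (5), $u$ is Lipschitz there. If $u$ is $C^s$ on this interval, then $p$ and all the $a_jp$ are $C^{\min(s,\beta)}$, so $u$ is $C^{\min(s,\beta)+1}$ by (5). Finitely many iterations give $p\in C^\beta$. ∎

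**Proof of Theorem 5.** *Part 1.* Take a nonzero smooth $\chi$ with compact support in the ball. For every $\phi$,
$$\int(\chi\,\partial_1\phi+\phi\,\partial_1\chi)\,dy=0.$$
By hypothesis, $\chi\,dy$ and $\partial_1\chi\,dy$ have densities in $\mathcal C_\beta$ with respect to $P$. These densities form a nontrivial relation.

*Part 2.* Take a nontrivial relation, and let $N$ be the largest index with $a_NP\ne0$. Necessarily $N\ge1$.

Suppose $\beta=0$. The density $u$ of Lemma 13 is right-continuous and nonzero, so $|u|$ is bounded below on some interval. Since $P\ge|u|\,dy/\|a_N\|_\infty$, the condition of part 1 holds.

Suppose $\beta>0$. Choose $y\in\operatorname{supp}P$ with $a_N(y)\ne0$. By Lemma 13, $P$ has a $C^\beta$ density near $y$. This density is positive on some subinterval, so again the condition of part 1 holds.

*Part 3.* Take a relation of order at most $N$. Fix a polynomial $\phi$ and a closed box $B=\prod_i[s_i,t_i]$, and put $g=\sum_\gamma a_\gamma\partial^\gamma\phi$.

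Let $0<\varepsilon<1$. Since $e^{-1/\ell}\le N!\,\ell^N$, porosity provides open intervals $J_i^-\subset(s_i-\varepsilon,s_i)$ and $J_i^+\subset(t_i,t_i+\varepsilon)$ with
$$P(y_i\in J_i^\pm)\le\varepsilon\,|J_i^\pm|^N.$$
Let $\chi(y)=\prod_i\chi_i(y_i)$, where $\chi_i$ rises from $0$ to $1$ inside $J_i^-$ and falls back to $0$ inside $J_i^+$, by rescalings of a fixed smooth step. For $1\le|\gamma|\le N$,
$$|\partial^\gamma\chi(y)|\le C\sum_{i,\pm}|J_i^\pm|^{-N}\,\mathbf 1\{y_i\in J_i^\pm\}.$$
Indeed, the left side is controlled by the shortest of the intervals that contain the corresponding coordinate of $y$.

Applying (2) to $\chi\phi$ therefore gives $\int\chi g\,dP=O(\varepsilon)$. As $\varepsilon\to0$, $\chi\to\mathbf 1_B$ pointwise, so $\int_Bg\,dP=0$. The box was arbitrary, so $g=0$ almost everywhere. Taking $\phi=y^\gamma$ in order of increasing degree shows that every $a_\gamma$ vanishes almost everywhere.

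*Part 4.* Let $(\theta_j)$ list a countable dense subset of the unit sphere, with each point repeated infinitely often. Put $\lambda_j=2^{j^2}$, $k=\lfloor\alpha\rfloor$ and
$$G(y)=\sum_{j\ge1}\lambda_j^{-\alpha}\cos(\lambda_j\,\theta_j\cdot y).$$
Then $G\in\mathcal C_\alpha$, because $\sum_j\lambda_j^{k-\alpha}\min(1,\lambda_jh)\le Ch^{\alpha-k}$.

Let $\Psi$ be the real test functions orthogonal to all polynomials of degree at most $k$. This class is closed under differentiation. For a fixed point $y$ and $\psi\in\Psi$, put
$$\Lambda_\delta(u,\psi)=\delta^{-\alpha}\int u(y+\delta z)\,\psi(z)\,dz.$$
If $u$ is $C^\alpha$ near $y$, write $u=T+R$, with $T$ its Taylor polynomial of degree $k$ and $R(y+z)=O(|z|^\alpha)$. Then $\Lambda_\delta(u,\psi)=O(1)$ as $\delta\to0$. For $a\in\mathcal C_\beta$, at the point $y+z$ we have
$$ae^u=ae^T+a(y)e^{u(y)}R+o(|z|^\alpha).$$
Since $\beta>\alpha$, the term $ae^T$ is a polynomial of degree at most $k$ up to $o(|z|^\alpha)$. Hence
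$$\Lambda_\delta(ae^u,\psi)=a(y)e^{u(y)}\Lambda_\delta(u,\psi)+o(1). \tag{6}$$

Put $u_t=\log p+tG$, and suppose $e^{u_t}dy$ has a nontrivial relation with coefficients in $\mathcal C_\beta$ and highest order $N$. By continuity, there is a rational point $y$ at which
$$A_t(\zeta)=\sum_{|\gamma|=N}a_\gamma(y)\,\zeta^\gamma$$
is a nonzero polynomial. Testing (2) with $\psi((\cdot-y)/\delta)$ gives
$$\sum_\gamma\delta^{N-|\gamma|}\Lambda_\delta(a_\gamma e^{u_t},\partial^\gamma\psi)=0.$$
By (6),
$$\Lambda_\delta\big(u_t,A_t(\partial)\psi\big)\to0\qquad\text{for all }\psi\in\Psi. \tag{7}$$

It suffices to show that each rational $y$ arises in this way for at most one $t$. Suppose it arises for $t\ne t'$, and put $B=A_tA_{t'}$. Apply (7) for $t$ to $A_{t'}(\partial)\psi$, apply it for $t'$ to $A_t(\partial)\psi$, and subtract. This gives $\Lambda_\delta(G,B(\partial)\psi)\to0$.

Write $\hat\psi(\zeta)=\int e^{i\zeta\cdot z}\psi(z)\,dz$. Every member of $\Psi$ has transform bounded by $C\min(1,|\zeta|^{k+1})$. Fix $\theta$ in our dense set, and take $\delta=1/\lambda_j$ along the indices with $\theta_j=\theta$. The terms $l\ne j$ of $G$ contribute at most
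$$C\sum_{l<j}(\lambda_l/\lambda_j)^{k+1-\alpha}+C\sum_{l>j}(\lambda_j/\lambda_l)^{\alpha}=o(1).$$
The remaining term gives
$$\operatorname{Re}\big[e^{i\lambda_j\theta\cdot y}\,B(-i\theta)\,\hat\psi(\theta)\big]\to0.$$
We can choose $\psi\in\Psi$ with $\hat\psi(\theta)=1$, and another with $\hat\psi(\theta)=i$: apply $\Delta^{k+1}$ to a narrow bump, translate it, and multiply by a real constant. Hence $B(-i\theta)=0$. So the nonzero homogeneous polynomial $B$ vanishes on a dense subset of the sphere, a contradiction. ∎

**Proof of Corollary 6.** Take two models with the same marginals. By Lemma 12 and (4), the difference of the $n$th moments of $\kappa_y$ and $\tilde\kappa_y$ is the top coefficient $a_{n,n}(y)$ of a relation. If it were nonzero, Lemma 13 would give $P$ a $C^\beta$ density near $y$. So all moments agree, and the compactly supported laws $\kappa_y$ and $\tilde\kappa_y$ coincide.

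For the second claim, use the relation from part 1 of Theorem 5 with $\chi(y)\ne0$. In the construction for Theorem 4, $\kappa_y$ is then uniform, whereas $\tilde\kappa_y$ has density $r_{b(0,y)}$ with $b(0,y)\ne0$. ∎

### A.2 Proofs for Section 4

**Proof of Theorem 7.** The measure $M_0$ is a positive multiple of $\mathbb P_{Y\mid X=0}$, so it is $\beta$-free. The law of $(X,Y(0),Y)$ is $dx\,\mathbb E[w(x);(Y(0),Y(x))\in\cdot\,]$. Apply Lemma 12(b). ∎

**Lemma 14.** *Let $\mu$ be a probability law, let $h_1,h_2,\dots$ be real measurable functions, and let $\tau_1,\tau_2,\dots$ be positive functions on $(0,\infty)$. Call a law $\nu$ good if each $h_i$ has a $\tau_i$-porous law under $\nu$. For every $\varepsilon>0$ there is a set $K$ with $\mu(K)>1-\varepsilon$ on which every law is good. The good laws $\nu\ll\mu$ form a dense $G_\delta$ set in total variation.*

**Proof.** Choose a countable dense set of non-atoms of the law of $h_i$, and surround these points by short open intervals. This gives a dense open set $O_i\subset\mathbb R$ with $\mu(h_i\in O_i)<\varepsilon2^{-i}$. The set $K=\bigcap_i\{h_i\notin O_i\}$ has the first property.

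The good laws are the intersection, over $i$, $n$ and rational intervals $I$, of the open sets
$$\{\nu:\ \nu(h_i\in J)<\tau_i(|J|)/n\ \text{ for some open interval }J\subset I\}.$$
For density, apply the first claim to any $\nu\ll\mu$. The law $\nu(\cdot\mid K)$ is good and lies within $\varepsilon$ of $\nu$. ∎

**Proof of Theorem 9.** The map $(x,\omega)\mapsto(x,j_x\omega)$ is a continuous injection of the compact set $[0,1]\times\mathcal F$ into $[0,1]\times(\mathbb R^d)^{\mathbb N}$. Its image $\mathcal J$ is therefore compact, and there is a continuous $\pi:\mathcal J\to\mathcal F$ with $\pi(x,j_x\omega)=\omega$. Put
$$\mathcal G=\{\omega\in C^\infty:\ (x,j_x\omega)\in\mathcal J\ \text{for all }x\}.$$
This set is closed, and each derivative is bounded on it, so it is compact by the Arzelà–Ascoli theorem.

Let $\mathcal H$ be the countable family of functions $h(\omega)=\omega_i^{(r)}(x')$, where $i\le d$, $r\ge0$ and $x'\in[0,1]$ is rational. For each $h\in\mathcal H$, the function $h(\pi(x,j_x\omega))$ is uniformly continuous on $[0,1]\times\mathcal G$. So we can choose $\tau_h(\ell)\in(0,e^{-1/\ell}]$ such that, for all $\omega\in\mathcal G$,
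$$|x_1-x_2|\le\tau_h(\ell)\ \Longrightarrow\ \big|h(\pi(x_1,j_{x_1}\omega))-h(\pi(x_2,j_{x_2}\omega))\big|<\ell. \tag{8}$$
These choices depend only on $\mathcal F$.

By Lemma 14, it suffices to show that $\nu$ is fully identified whenever each $h(Y(\cdot))$ has a $\tau_h$-porous law under $\nu$. Fix such a $\nu$, a selection density making the model smooth, and a second smooth model with the same observed law.

*Step 1: the weighted laws of the Taylor series agree.* Put
$$Y^{[r]}=(Y,Y',\dots,Y^{(r)}),\qquad M^r_x=\mathbb E[w(x);\,Y^{[r]}(x)\in\cdot\,].$$
We show by induction that $M^r_x=\tilde M^r_x$ for all $x$. The case $r=0$ is the hypothesis.

Assume the claim for $r$. Then $(Y^{[r]},w)$ and $(\tilde Y^{[r]},\tilde w)$ are smooth models in dimension $d(r+1)$ with the same observed law. Let $x_0$ be rational. Each coordinate marginal of $M^r_{x_0}$ is at most $L_0$ times the law of some $h(Y(\cdot))$, so it is porous. By part 3 of Theorem 5, $M^r_{x_0}$ is $0$-free. Lemma 12(a) gives $M^{r+1}_{x_0}=\tilde M^{r+1}_{x_0}$, and weak continuity extends this to every dose.

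Finite-dimensional marginals determine a measure on sequences, so
$$\mathbb E[w(x);\,j_xY\in\cdot\,]=\mathbb E[\tilde w(x);\,j_x\tilde Y\in\cdot\,]\qquad\text{for all }x. \tag{9}$$

*Step 2: the competing curves lie in $\mathcal F$.* The density $w$ is bounded above and $\tilde w$ is bounded below. By (9), the law of $j_x\tilde Y$ is at most $C$ times the law of $j_xY$, with $C$ independent of $x$. Hence, almost surely, $(x,j_x\tilde Y)\in\mathcal J$ for all rational $x$. Since $\mathcal J$ is closed, $\tilde Y\in\mathcal G$ almost surely.

Define the continuous $\mathcal F$-valued path $\Gamma_x=\pi(x,j_x\tilde Y)$. For every $x$, the law of $\Gamma_x$ is at most $C$ times the law of $Y(\cdot)$. We show that this path is constant.

Fix $h\in\mathcal H$ and a rational open interval $I$. Let $E$ be the event that the range of $x\mapsto h(\Gamma_x)$ contains the closure of $I$. On $E$, this real path crosses every open interval $J\subset I$ from one endpoint to the other. By (8), it stays in $J$ over a set of doses of length at least $\tau_h(|J|)$. Fubini's theorem gives
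$$\mathbb P(E)\,\tau_h(|J|)\le\int_0^1\mathbb P\big(h(\Gamma_x)\in J\big)\,dx\le C\,\mathbb P\big(h(Y(\cdot))\in J\big).$$
Taking the infimum over $J$ in the definition of $\tau_h$-porosity yields $\mathbb P(E)=0$.

There are countably many pairs $(h,I)$, and $\mathcal H$ separates the points of $\mathcal F$. So, almost surely, $\Gamma_x$ equals a single curve $\Gamma$ for all $x$. Since $j_x\tilde Y=j_x\Gamma$ for every $x$, we obtain $\tilde Y=\Gamma\in\mathcal F$.

*Step 3: conclusion.* In both models, the response curve is now almost surely the same function $\pi$ of the dose and the Taylor series at that dose. By (9), $(X,j_XY)$ and $(\tilde X,j_{\tilde X}\tilde Y)$ have the same law. Hence so do $(X,Y(\cdot))$ and $(\tilde X,\tilde Y(\cdot))$. ∎

### A.3 Proofs for Section 5

**Proof of Proposition 10.** The set $\mathcal M$ consists of all laws on a compact subset of $C^\infty$, so it is weakly compact. The laws of $(X,Y)$ and of $(X,Y(\cdot))$ depend weakly continuously on the member of $\mathcal M$. In particular, a minimizer exists.

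By the triangle inequality, the MMD between the fitted and true observed laws is at most twice the MMD between the empirical and true laws. The latter tends to zero almost surely, by the law of large numbers in Hilbert space. The Gaussian kernel is characteristic, so every limit point of the fitted models has the true observed law. By full identification, it has the true law of $(X,Y(\cdot))$. ∎

**Proof of Theorem 11.** For $t>\lambda/2$ the bound is trivial, so let $t\le\lambda/2$. Constants below do not depend on $n$ or $t$.

*Step 1: approximation.* Fix a unit. For $\zeta\in[\lambda,2\lambda]$, put $x=t/\zeta$ and $D=Y-Y(0)$, and define
$$\sigma(\zeta)=w(x)\,e^{i\zeta D(x)}-w(0)\,e^{itY'(0)}.$$
The bound on $Y''$ gives
$$|\zeta D(x)-tY'(0)|\le \frac{Lt^2}{\lambda},\qquad \Big|\frac{d}{d\zeta}\,\zeta D(t/\zeta)\Big|=|D(x)-xD'(x)|\le \frac{Lt^2}{\lambda^2}.$$
With the bounds on $w$ and $w'$, it follows that $|\sigma|+\lambda|\sigma'|\le C(1+t)^2/\lambda$.

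Thus $s\mapsto\vartheta(s)\sigma(\lambda s)$ has $H^1$ norm at most $C(1+t)^2/\lambda$. By the Cauchy–Schwarz inequality and Plancherel's theorem, its Fourier transform obeys the same bound in $L^1$. This $L^1$ norm is unchanged by rescaling the frequency variable or multiplying by $e^{i\zeta Y(0)}$.

Let $\psi_\lambda(u)=\frac1{2\pi}\int\vartheta(\zeta/\lambda)e^{-i\zeta u}d\zeta$, so that $F_0=\psi_\lambda*M_0$. Averaging over units in (3) gives
$$\big\|F_t-\psi_\lambda*\big(k(t,\cdot)M_0\big)\big\|_{L^1}\le C(1+t)^2/\lambda.$$
The function $k(t,\cdot)$ is $Lt$-Lipschitz, and $\int|u\,\psi_\lambda(u)|\,du=C/\lambda$. Moving $k$ outside the convolution therefore costs at most $Ct/\lambda$, and
$$\|F_t-k(t,\cdot)F_0\|_{L^1}\le C(1+t)^2/\lambda. \tag{10}$$

*Step 2: sampling error.* For $\zeta\in[\lambda,2\lambda]$ we have $|\partial_x\varphi|\le C\lambda$. So for $x\le 1/2$, the estimator $\hat\varphi(x,\zeta)$ has bias at most $C\lambda b$ and variance at most $L/(nb)$. Its mean squared error is $O(\lambda^{-3})$. Plancherel's theorem gives $\mathbb E\|\hat F_t-F_t\|_{L^2}^2\le C\lambda^{-2}$. Put
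$$\mathcal E=|\hat F_t-F_t|+|\hat F_0-F_0|+|F_t-k(t,\cdot)F_0|.$$
Since $I$ is bounded, this estimate and (10) give
$$\mathbb E\int_I\mathcal E\le C(1+t)^2/\lambda. \tag{11}$$

*Step 3: local regression.* Let $\hat k_J$ be the estimate on $J$, and let $k_J$ be the value of $k(t,\cdot)$ at the midpoint of $J$. Both have modulus at most one. By minimality of $\hat k_J$,
$$|\hat k_J-k_J|\int_J|\hat F_0|\le2\int_J|\hat F_t-k_J\hat F_0|\le2\int_J\mathcal E+2Lt|J|\int_J|F_0|.$$
Replacing $\hat F_0$ by $F_0$ on the left costs at most $2\int_J\mathcal E$. Part 3 of Assumption 1 then gives
$$|\hat k_J-k_J|\le2Lt|J|+\frac{4\lambda^\alpha}{c\,|J|}\int_J\mathcal E.$$
Multiply by $|J|$ and sum over the partition. Using (11) and the Lipschitz bound on $k(t,\cdot)$,
$$\mathbb E\int_I|\hat k-k|\le C(1+t)^2\lambda^{\alpha-1}.$$
Since $\lambda\asymp n^{1/6}$, the theorem follows. ∎

## References

G. Alberti (1991). A Lusin type theorem for gradients. *Journal of Functional Analysis* 100.

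V. Barin-Pacela, K. Ahuja, S. Lacoste-Julien and P. Vincent (2024). On the identifiability of quantized factors. *CLeaR*.

R. Beran and P. Hall (1992). Estimating coefficient distributions in random coefficient regressions. *Annals of Statistics* 20.

G. Bouchitté, G. Buttazzo and P. Seppecher (1997). Energies with respect to a measure and applications to low dimensional structures. *Calculus of Variations and PDE* 5.

M. Braun, A. Daoud and J. M. Peña (2026). Symmetries of counterfactuals: identification and testability of counterfactual maps from covariate heterogeneity. arXiv:2611.22948.

H. Dance and B. Bloem-Reddy (2024). Counterfactual cocycles: a framework for robust and coherent counterfactual transports. arXiv:2405.13844.

L. De Lara, A. González-Sanz, N. Asher, L. Risser and J.-M. Loubes (2024). Transport-based counterfactual models. *JMLR* 25.

G. De Philippis and F. Rindler (2016). On the structure of $\mathcal A$-free measures and applications. *Annals of Mathematics* 184.

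Y. Fan and S. S. Park (2010). Sharp bounds on the distribution of treatment effects and their statistical inference. *Econometric Theory* 26.

J. T. Fox and A. Gandhi (2016). Nonparametric identification and estimation of random coefficients in multinomial choice models. *RAND Journal of Economics* 47.

E. Giné and R. Nickl (2010). Confidence bands in density estimation. *Annals of Statistics* 38.

F. Golse, P.-L. Lions, B. Perthame and R. Sentis (1988). Regularity of the moments of the solution of a transport equation. *Journal of Functional Analysis* 76.

J. Hausman and W. Newey (2016). Individual heterogeneity and average welfare. *Econometrica* 84.

J. Heckman, J. Smith and N. Clements (1997). Making the most out of programme evaluations and social experiments. *Review of Economic Studies* 64.

S. Hoderlein, J. Klemelä and E. Mammen (2010). Analyzing the random coefficient model nonparametrically. *Econometric Theory* 26.

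S. Hoderlein and E. Mammen (2007). Identification of marginal effects in nonseparable models without monotonicity. *Econometrica* 75.

M. Kasy (2022). Who wins, who loses? Identification of conditional causal effects, and the welfare impact of changing wages. *Journal of Econometrics* 226.

V. Melnychuk, D. Frauen and S. Feuerriegel (2023). Partial counterfactual identification of continuous outcomes with a curvature sensitivity model. *NeurIPS*.

A. Nasr-Esfahany, M. Alizadeh and D. Shah (2023). Counterfactual identifiability of bijective causal models. *ICML*.

F. De Sousa Ribeiro, A. Santhirasekaram and B. Glocker (2025). Counterfactual identifiability via dynamic optimal transport. *NeurIPS*.

P. Tan, J. Chen and D. Du (2026). Counterfactual identifiability beyond global monotonicity: non-monotone triangular structural causal models. arXiv:2605.04413.
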